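# Smoothing for Minimax Power, up to a Constant, in Testing of Hölder Regression Curves with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how to smooth when testing the equality of two regression curves observed on two arbitrary fixed designs. One curve and the difference of the curves lie in given Hölder balls, of any orders and in any dimension, and the error variances are known. For normal errors we determine the smallest $L_r$ distance, $1\le r\le 2$, at which any test can separate the curves, up to a factor depending only on the dimension and the two orders. The factor does not depend on the designs, the sample sizes, the level $\alpha\le 1/4$, or the measure defining the distance. This distance is attained, also for sub-Gaussian errors, by comparing two linear smoothers whose weights minimize a convex criterion. When the two balls coincide, a mismatch between the designs costs at most a constant factor. A data based choice among several smoothness classes for the difference is also given.

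**Key Words:** Linear smoother; Minimax test; Semidefinite programming; Unequal designs.

## 1. INTRODUCTION

Two regression functions are commonly compared by smoothing each sample and measuring the distance between the fits. The power of such a test depends heavily on the smoothing. When the samples are taken at different covariate values the size depends on it too, because the two smoothing biases no longer cancel. In this article we ask how one should smooth, and how much power any test can have, in testing

$$H_0: f=g \quad vs \quad H_1: f\ne g \tag{1}$$

from the observations

$$Y_{1i}=f(x_{1i})+\sigma\epsilon_i,\quad i=1,\dots,n,\qquad Y_{2j}=g(x_{2j})+\tau\eta_j,\quad j=1,\dots,m. \tag{2}$$

The design points are fixed points of $\mathbb R^d$, and nothing is assumed about them. They may repeat, cluster, leave gaps or lie on surfaces, and the two designs need not resemble each other.

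Tests of (1) were given by Hall and Hart (1990) and King, Hart and Wehrly (1991), mainly for a common design, and by Kulasekera (1995) and Neumeyer and Dette (2003) for unequal designs. Kulasekera and Wang (1997) proposed choosing the smoothing parameter to maximize an estimate of the noncentrality of the test. They noted that with unequal designs the unknown common curve disturbs the critical values. Their method, like that of Gao and Gijbels (2008), optimizes within a given family of tests. It does not tell whether another test would do much better on the design at hand.

Minimax theory answers that question for regular designs and for white noise (Ingster 1993; Spokoiny 1996; Horowitz and Spokoiny 2001; Guerre and Lavergne 2005). Baraud, Huet and Laurent (2003) give power bounds on an arbitrary design, but no matching lower bound for each design. Finite sample results for detecting a Gaussian mean are available for ellipsoids (Baraud 2002) and for further classes of signal sets (Li and Neykov 2026; Abdalla, Paouris and Vershynin 2026).

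Linear smoothers are known to be nearly optimal on *every* design for inference on a single linear functional (Donoho 1994; Armstrong and Kolesár 2018). For recovering a whole signal, the general guarantees from convex programming lose a logarithmic factor (Juditsky and Nemirovski 2018). The underlying relaxation does lose such a factor for general constraints (Nemirovski, Roos and Terlaky 1999). We know of no earlier result giving the detectable distance in (1) for every pair of designs.

We obtain such a result when $g$ and $f-g$ lie in Hölder balls, the variances are known, and the distance is an $L_r$ norm with $1\le r\le2$. We define a quantity $R$ by packing disjoint perturbations into the designs. Under normal errors no test detects all differences of size less than $R/2$. A test based on $|W_1Y_1-W_2Y_2|^2$, with weights minimizing a convex criterion, detects all differences larger than a constant times $R$. The two Hölder orders may differ, so the common curve may be much rougher than the difference. Gao and Han (2020) study estimation in that situation for shifted grids and random designs.

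The random sign prior and the duality between quadratic tests and covariances are classical (Ingster 1993; Ingster and Suslina 2003). The new step, Lemma A.1, cuts any ellipsoid contained in a Hölder ball into localized pieces of bounded overlap, while keeping its size at every point. It is close in spirit to the sum of squares lemma of Fefferman and Phong (1978). It uses the fact that only boundedly many scales matter at each point, an idea from work on Whitney's extension problem (Fefferman 2005; Carruth, Frei-Pearson and Israel 2022).

Section 2 gives the selection criterion, its optimality, its computation and a data based version. Section 3 treats equally smooth curves and an example, and Section 4 is a discussion. The proofs are in the Appendix.

## 2. OPTIMAL SMOOTHING FOR A GIVEN PAIR OF DESIGNS

For $s>0$ let $k=\lceil s\rceil-1$, and for $\psi\in C^k(\mathbb R^d)$ put

$$[\psi]_s=\max_{|\beta|=k}\ \sup_{x\ne y}\frac{|\partial^\beta\psi(x)-\partial^\beta\psi(y)|}{|x-y|_\infty^{\,s-k}} .$$

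For example, a function on $[0,1]$ with $|\psi''|\le L$, continued linearly, has $[\psi]_2\le L$. We use the following assumptions.

$\mathcal A_1$: The errors $\epsilon_i,\eta_j$ are independent with mean 0 and variance 1, and each satisfies $E\exp(\epsilon^2/\kappa^2)\le2$. The positive numbers $\sigma,\tau,\kappa$ are known.

$\mathcal A_2$: With $\mu=f-g$, we have $[g]_t\le M$ and $[\mu]_s\le L$ for given $s,t,L,M\in(0,\infty)$.

$\mathcal A_3$: The distance between the curves is $\|\mu\|=(\int|\mu|^r d\omega)^{1/r}$, where $1\le r\le2$ and $\omega$ is a nonzero finite measure with compact support.

$\mathcal A_4$: The level satisfies $0<\alpha\le1/4$. We write $\lambda=\log(1/\alpha)$.

The measure $\omega$ may be Lebesgue measure on a region, an empirical measure, or the covariate distribution of a target population. It need not be related to either design.

Let $V$ be the linear space of pairs $v=(g,\mu)$ for which $[v]=\max([g]_t/M,[\mu]_s/L)$ is finite, and let $V_0$ be the subspace with $\mu=0$. Thus $\mathcal A_2$ reads $[v]\le1$. The standardized data $Z=(Y_1/\sigma,Y_2/\tau)\in\mathbb R^{n+m}$ satisfy $Z=Av+\xi$, where $\xi$ is the error vector and

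$$Av=\big(\{(g+\mu)(x_{1i})/\sigma\}_i,\ \{g(x_{2j})/\tau\}_j\big).$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $\preceq$ for the positive semidefinite order. The letters $c$ and $C$ denote positive constants that depend **only on $s$, $t$ and $d$**. We write $a\asymp b$ if $ca\le b\le Ca$, allowing both sides to be infinite.

### 2.1 THE SELECTION CRITERION

For a matrix $Q\succeq0$ define $T(Q)=Z'QZ-\operatorname{tr}Q$. Writing $Q=W'W$ with $W=(\sigma W_1,-\tau W_2)$ gives $Z'QZ=|W_1Y_1-W_2Y_2|^2$. Choosing $Q$ therefore amounts to choosing a linear smoother for each sample. Three quantities govern the test:

$$\begin{aligned}
\nu(Q)&=\sqrt\lambda\,\|Q\|_F+\lambda\|Q\|_{op},\\
b_0(Q)&=\sup\{(Av)'QAv:\ v\in V_0,\ [v]\le1\},\\
b_1(Q)&=\sup\{\|\mu\|^2-(Av)'QAv:\ v\in V,\ [v]\le1\}.
\end{aligned}$$

The first measures the noise. The second is the part of the common curve that leaks into the statistic, and the third is the part of the difference lost by smoothing. All three are nonnegative and convex in $Q$. We propose to minimize

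$$\Gamma(Q)=\nu(Q)+b_0(Q)+b_1(Q). \tag{3}$$

**Theorem 2.1** *Assume $\mathcal A_1$–$\mathcal A_4$. There is $K\ge1$, depending only on $\kappa$, with the following property. If $Q\succeq0$ and $\Gamma(Q)<\infty$, the test that rejects when*

$$T(Q)>c_\alpha(Q)=\tfrac32b_0(Q)+K\nu(Q) \tag{4}$$

*has size at most $\alpha$, and has power at least $1-\alpha$ whenever $\|f-g\|^2>4K\,\Gamma(Q)$.*

### 2.2 OPTIMALITY AMONG ALL TESTS

All cubes are closed and have sides parallel to the axes. Let $\gamma(z)=\min(z,z^2)$. A *packing* is a finite family $v_j=(g_j,\mu_j)\in V$ whose members vanish outside pairwise disjoint cubes and satisfy

$$[v_j]\le1,\qquad \sum_j\gamma(|Av_j|^2)\le\lambda .$$

Define

$$R(\lambda)=\sup_{\text{packings}}\Big(\sum_j\|\mu_j\|^r\Big)^{1/r}\in(0,\infty]. \tag{5}$$

Ingster's argument turns every packing into a lower bound.

**Theorem 2.2** *Assume $\mathcal A_1$–$\mathcal A_4$ with normal errors, and let $\rho<R(\lambda)/2$. Any test whose rejection probability at $f=g=0$ is at most $\alpha$ has power at most $\alpha^{3/8}$ at some pair satisfying $\mathcal A_2$ and $\|f-g\|>\rho$.*

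Our main result is that the two bounds always meet.

**Theorem 2.3** *Assume $\mathcal A_1$–$\mathcal A_4$. For every pair of designs,*

$$\inf_{Q\succeq0}\Gamma(Q)\asymp R(\lambda)^2. \tag{6}$$

*If $R(\lambda)<\infty$, a minimizer $Q^*$ exists. The test (4) based on $Q^*$ has size at most $\alpha$, and has power at least $1-\alpha$ whenever $\|f-g\|>C\sqrt K\,R(\lambda)$.*

**Remark 2.1** Theorem 2.2 restricts the size only at $f=g=0$, while (4) keeps its size for every common curve in the ball. Protection against the unknown common curve therefore costs only a constant factor. Some bound $M$ is needed, however. If the designs are disjoint and have no repeated points, every mean vector is produced by some smooth common curve.

**Remark 2.2** Suppose that $\sigma$ and $\tau$ are only upper bounds for the standard deviations. Then $\operatorname{tr}Q$ must be replaced by the traces of the two diagonal blocks of $Q$, weighted by the two variance ratios. These traces are at most $\sqrt n\|Q\|_F$ and $\sqrt m\|Q\|_F$. Estimates of the ratios with errors of order $\sqrt{\lambda/n}$ and $\sqrt{\lambda/m}$ thus change the statistic only by a multiple of $\nu(Q)$. Whether such estimates exist depends on the design.

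### 2.3 COMPUTING THE WEIGHTS

The suprema in (3) can be avoided. Let $r=2$, let $\omega$ have finite support, and let $E$ be the union of this support and the two designs. Let the array $\pi$ list the derivatives of $g$ of orders less than $t$, and of $\mu$ of orders less than $s$, at the points of $E$. Then $Av=A\pi$ and $\|\mu\|^2=\pi'\Omega\pi$ for suitable matrices $A$ and $\Omega$.

Let $\ell_k'\pi$ run through the normalized Taylor remainders

$$\frac{\partial^\beta\mu(y)-\sum_{|\beta+\beta'|<s}\partial^{\beta+\beta'}\mu(x)(y-x)^{\beta'}/\beta'!}{e^dL\,|x-y|_\infty^{\,s-|\beta|}},\qquad x\ne y\in E,\ |\beta|<s,$$

and through the same expressions for $(g,t,M)$. Taylor's theorem gives $|\ell_k'\pi|\le[v]$. Consider minimizing $\nu(Q)+\sum_k(u_{0k}+u_{1k})$ over $Q\succeq0$ and $u_{0k},u_{1k}\ge0$, subject to

$$\begin{aligned}
\Omega-A'QA&\preceq\textstyle\sum_ku_{1k}\ell_k\ell_k',\\
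A'QA&\preceq\textstyle\sum_ku_{0k}\ell_k\ell_k'\quad\text{on the arrays with zero $\mu$ part.}
\end{aligned} \tag{7}$$

This is a semidefinite program whose size is polynomial in the number of points of $E$.

**Theorem 2.4** *Assume $\mathcal A_1$–$\mathcal A_4$ with $r=2$ and $\omega$ finitely supported. The value of (7) is $\asymp R(\lambda)^2$. When it is finite it is attained, and a solution satisfies $\Gamma(Q)\le CR(\lambda)^2$.*

### 2.4 DATA BASED SELECTION

The smoothness of the difference need not be known. Keep $(t,M)$ fixed and take candidates $(s_k,L_k)$, $k=1,\dots,J$, whose radii $R^{(k)}$ from (5) are finite. Let $Q_k$ minimize (3) for the $k$th candidate at level $\alpha/J$. Following Kulasekera and Wang (1997), choose $\hat k$ to maximize the standardized statistic

$$\hat\Delta(k)=T(Q_k)/c_{\alpha/J}(Q_k),$$

and reject when $\hat\Delta(\hat k)>1$.

**Theorem 2.5** *Assume $\mathcal A_1$, $\mathcal A_3$, $\mathcal A_4$ and $[g]_t\le M$. This test has size at most $\alpha$. Its power is at least $1-\alpha$ whenever, for some $k$,*

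$$[\mu]_{s_k}\le L_k\quad\text{and}\quad \|\mu\|>C_k\sqrt K\,R^{(k)}(\lambda+\log J),$$

*where $C_k$ depends only on $s_k,t,d$. Moreover,*

$$R^{(k)}(\lambda+\log J)\le(1+\lambda^{-1}\log J)^{1/2}R^{(k)}(\lambda).$$

In particular, for normal errors and $J\le1/\alpha$, the selected test is within a constant factor of the best test that knows the class, on every pair of designs.

## 3. EQUALLY SMOOTH CURVES AND AN EXAMPLE

In this section $t=s$ and $M=L$. Up to a factor 2 in $L$, this is the usual assumption that $f$ and $g$ lie in one Hölder ball.

### 3.1 REDUCTION TO ONE SAMPLE

Let $N_1$ put mass $\sigma^{-2}$ at each $x_{1i}$, and let $N_2$ put mass $\tau^{-2}$ at each $x_{2j}$. Let $R_i$ be the supremum of $(\sum_j\|\psi_j\|^r)^{1/r}$ over finite families of functions that vanish outside disjoint cubes and satisfy

$$[\psi_j]_s\le L,\qquad\sum_j\gamma\Big(\int\psi_j^2\,dN_i\Big)\le\lambda .$$

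By the proof of Theorem 2.2, $R_i/2$ is a lower bound for testing sample $i$ against a completely known curve.

**Theorem 3.1** *Assume $\mathcal A_1$–$\mathcal A_4$ with $t=s$ and $M=L$. Then $\max(R_1,R_2)\le R(\lambda)\le2R_1+R_2$.*

Together with Theorem 2.3, this shows that comparing two unknown curves is, up to a constant, no harder than the harder of the two one sample problems. The position of one design relative to the other is immaterial.

For a single covariate the radii can be expressed through local polynomials. For a cube $U$, let $\frac12U$ be the concentric cube of half the side. Define

$$\tilde R_i=\sup\Big(\sum_j\int_{\frac12U_j}|P_j|^r\,d\omega\Big)^{1/r}.$$

The supremum is over finitely many disjoint cubes $U_j$, with half-widths $h_j$, and polynomials $P_j$ of degree less than $s$ such that

$$\sup_{U_j}|P_j|\le Lh_j^s,\qquad\sum_j\gamma\Big(\int_{U_j}P_j^2\,dN_i\Big)\le\lambda. \tag{8}$$

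**Theorem 3.2** *Under the assumptions of Theorem 3.1, if $d=1$ or $s\le1$, then $R(\lambda)\asymp\max(\tilde R_1,\tilde R_2)$.*

### 3.2 A DESIGN THAT THINS OUT

Take $d=1$, $s=r=2$, $L=\sigma=\tau=1$, $m=n$, and Lebesgue measure on $[0,1]$. Let $x_{2j}=j/n$ and $x_{1i}=(i/n)^{1/(1+a)}$ with $a\ge0$, so that the first design has density proportional to $y^a$. In this example $n$ is large and constants may depend on $a$ and $\alpha$. Then

$$R(\lambda)\asymp\begin{cases}n^{-4/9},&a<5/8,\\ n^{-4/9}(\log n)^{5/18},&a=5/8,\\ n^{-5/(10+2a)},&a>5/8.\end{cases}$$

To see this, put $y_0=n^{-1/(5+a)}$ and $H=\int_0^1\max(y,y_0)^{-8a/5}dy$. It suffices to show that $\tilde R_1^2\asymp n^{-8/9}H^{5/9}$, since the second design is the case $a=0$.

For the upper bound, discard the intervals whose central half misses $[0,1]$. Let $U_j\cap[0,1]$ have length $l_j$ and right endpoint $y_j$, and let $m_j$ be the integral of $P_j^2$ over it. Put $z_j=\int_{U_j}P_j^2dN_1$, so that $\sum z_j^2\le\lambda^2$. Since $P_j$ is linear, $z_j\ge cny_j^am_j$ once $nl_jy_j^a\ge C$.

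At most two intervals have $h_j>1$, and they contribute $O(1/n)$ to $\sum m_j$. The others have $m_j\le Cl_j^5$. Among them, those with $y_j\le y_0$ or $nl_jy_j^a<C$ contribute $O(y_0^5)$, and $y_0^5\le n^{-8/9}H^{5/9}$. For the rest, Hölder's inequality gives

$$\sum m_j\le C\sum\Big(\frac{z_j}{ny_j^a}\Big)^{8/9}l_j^{5/9}\le Cn^{-8/9}\Big(\sum l_jy_j^{-8a/5}\Big)^{5/9}\le Cn^{-8/9}H^{5/9}.$$

For the lower bound, put $h(y)=(n^2H)^{-1/9}y^{-2a/5}$. On $[y_0,1]$ we have $(ny^a)^{-1}\le h(y)\le y$. Fill this range with disjoint intervals whose widths and gaps are comparable to $h(y)$, and take $P_j=ch_j^2$. Then (8) holds for small $c$, because $n^2\int_{y_0}^1 y^{2a}h^9dy\le1$. Also $\sum m_j\asymp\int_{y_0}^1h^4dy\asymp n^{-8/9}H^{5/9}$.

## 4. CONCLUSION

We have shown that, over Hölder balls and with known variances, choosing the smoothing well is enough to match every other test up to a constant factor in the detectable distance. This holds in finite samples and for any two designs. It also shows that the classical lower bound from disjoint perturbations with random signs is always of the right order in this setting, provided their shapes are adapted to the designs.

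The results have limits. We have not tried to make the constants small, and the critical value (4) is conservative. The distance is restricted to $r\le2$. Theorem 2.5 bounds the cost of not knowing the smoothness of the difference. Some cost is unavoidable in the white noise model (Spokoiny 1996), but we have not determined the least cost for each design. The corresponding theory for unknown variances also remains open.

## 5. APPENDIX

We use three elementary facts: $\log\cosh z\le\gamma(z)$; $\gamma(uz)\le u\gamma(z)$ for $0\le u\le1$; and $\gamma(a+b)\le4a^2+2b$ for $a,b\ge0$.

**Proof of Theorem 2.1**

With $\theta=Av$,

$$T(Q)=\theta'Q\theta+2\theta'Q\xi+(\xi'Q\xi-\operatorname{tr}Q).$$

The Hanson–Wright inequality (Rudelson and Vershynin 2013) states that

$$P\big[|\xi'Q\xi-\operatorname{tr}Q|>u\big]\le2\exp\big\{-c_\kappa\min\big(u^2/\|Q\|_F^2,\ u/\|Q\|_{op}\big)\big\}.$$

Also $P[|a'\xi|>u]\le2\exp(-c_\kappa u^2/|a|^2)$, where $c_\kappa>0$ depends only on $\kappa$. Since $\lambda\ge1$, there is $K_1=K_1(\kappa)\geq 1$ such that, with probability at least $1-\alpha$, both $|\xi'Q\xi-\operatorname{tr}Q|\le K_1\nu(Q)$ and

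$$|2\theta'Q\xi|\le K_1\big(\lambda\|Q\|_{op}\,\theta'Q\theta\big)^{1/2}\le\tfrac12\theta'Q\theta+\tfrac12K_1^2\nu(Q).$$

On this event, with $K=K_1+K_1^2/2$,

$$\tfrac12\theta'Q\theta-K\nu(Q)\le T(Q)\le\tfrac32\theta'Q\theta+K\nu(Q).$$

Under $H_0$ the right side is at most $c_\alpha(Q)$. In general $\theta'Q\theta\ge\|\mu\|^2-b_1$. Hence the left side exceeds $c_\alpha(Q)$ when $\|\mu\|^2>b_1+3b_0+4K\nu$, and this quantity is at most $4K\Gamma(Q)$. ∎

**Proof of Theorem 2.2**

Take a packing with $(\sum\|\mu_j\|^r)^{1/r}>2\rho$, and let $v=\frac12\sum\pm v_j$ with independent fair signs. At any two points at most two terms have nonzero derivatives, so $[v]\le1$. The $\mu$ component of $v$ has norm greater than $\rho$.

The vectors $Av_j$ are orthogonal. Hence the likelihood ratio of the mixture against $f=g=0$ has null second moment

$$\prod_j\cosh(|Av_j|^2/4)\le e^{\lambda/4}.$$

By the Cauchy–Schwarz inequality, the average power is at most $(\alpha e^{\lambda/4})^{1/2}=\alpha^{3/8}$. ∎

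Theorem 2.3 rests on two lemmas. Fix a smooth $\chi$ with $0\le\chi\le1$ that equals 1 on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. For the cube $U$ with center $x$ and half-width $h$, put $\chi_U(y)=\chi((y-x)/h)$.

**Lemma A.1** *Let $F:\mathbb R^p\to V$ be linear with $[Fa]\le|a|$. Write $Fa=(g_a,\mu_a)$ and $\mu_a(y)=a'\phi(y)$. There is a countable family of cubes $U_j$ and unit vectors $e_j\in\mathbb R^p$ such that:*

*(i) each point lies in $U_j$ for at most $C$ indices $j$;*

*(ii) $[\chi_{U_j}Fe_j]\le C$ for all $j$;*

*(iii) whenever $\phi(y)\ne0$, some $j$ has $y\in\frac12U_j$ and $|\mu_{e_j}(y)|\ge c|\phi(y)|$.*

*The constants do not depend on $p$.*

**Proof.** Dividing the two components by $M$ and $L$, we may take $M=L=1$. Define the $p\times p$ matrix $G(x,h)\succeq0$ by

$$a'G(x,h)a=\sum_{|\beta|<t}h^{2(|\beta|-t)}\{\partial^\beta g_a(x)\}^2+\sum_{|\beta|<s}h^{2(|\beta|-s)}\{\partial^\beta\mu_a(x)\}^2,$$

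and put $S(x,h)=I+G(x,h)$. The rank of $G$ is at most the number $k_0$ of terms. All exponents of $h$ lie in an interval $[-q_2,-q_1]$ with $q_1>0$. Here $k_0,q_1,q_2$ depend only on $s,t,d$. Thus

$$w^{q_1}G(x,h)\preceq G(x,h/w)\preceq w^{q_2}G(x,h),\qquad w\ge1. \tag{A1}$$

Expand each derivative at $y$ about $x$ by Taylor's theorem, and bound the remainder using $[Fa]\le|a|$. This gives a constant $C_0\ge1$ with

$$S(y,h)\preceq C_0\,S(x,h)\qquad\text{whenever }|x-y|_\infty\le h. \tag{A2}$$

Fix any constant $B_0\ge2C_0$; a constant $B_1>B_0$ is chosen below. For each $h\in2^{\mathbb Z}$ and $x\in h\mathbb Z^d$, take an orthonormal eigenbasis of $S(x,h)$ and select the vectors whose eigenvalues lie in $[B_0,B_1]$. There are at most $k_0$ of them. Pair each with the cube of center $x$ and half-width $h$. These pairs form the family $(U_j,e_j)$.

*Proof of (i).* Fix $y$, and let $\zeta_k(h)$ be the $k$th largest eigenvalue of $G(y,h)$. Suppose the $k$th eigenvector is selected at $(x,h)$ and its cube contains $y$. By (A2), applied in both directions, and the min-max principle, $1\le\zeta_k(h)\le C_0B_1$. By (A1), for each $k\le k_0$ this holds for at most $1+q_1^{-1}\log_2(C_0B_1)$ dyadic values of $h$. For each $h$, at most $3^d$ grid cubes contain $y$.

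*Proof of (ii).* If $e$ is selected at $(x,h)$, then (A2) gives $e'S(y,h)e\le C_0B_1$ throughout its cube $U$. Hence

$$|\partial^\beta\mu_e|\le Ch^{s-|\beta|}\quad\text{on }U,\qquad|\beta|<s. \tag{A3}$$

Since also $[\mu_e]_s\le1$, Leibniz's rule gives $[\chi_U\mu_e]_s\le C$. The same argument applies to $g_e$.

*Proof of (iii).* Fix $y$, and put $u=\phi(y)/|\phi(y)|$ and $G_h=G(y,h)$. We first find a scale at which $u$ has a fixed share in an eigenvector whose eigenvalue is comparable to a prescribed number $b\ge1$. Let

$$\varphi(h)=u'(I+G_h/b)^{-1}u .$$

As $h\to\infty$, $\varphi(h)\to1$. As $h\to0$, $\varphi(h)\to0$, because $G_h\succeq h^{-2s}|\phi(y)|^2uu'$. Let $w_k(h)$ be orthonormal eigenvectors of $G_h$, and let $\Psi(z)=z/(1+z)^2$. Since $-h\,\partial_hG_h\preceq q_2G_h$,

$$h\varphi'(h)\le q_2\sum_{k\le k_0}\Psi\big(\zeta_k(h)/b\big)\{u'w_k(h)\}^2. \tag{A4}$$

By (A1), each $\zeta_k$ either vanishes identically or equals $b$ at some $h_k$. In the second case (A1) and $\Psi(z)\le\min(z,1/z)$ give $\Psi(\zeta_k(h)/b)\le\exp\{-q_1|\log(h/h_k)|\}$. In both cases

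$$\int_0^\infty\Psi\big(\zeta_k(h)/b\big)^{1/2}\,\frac{dh}h\le\frac4{q_1}.$$

Put $c_1=q_1/(5k_0q_2)$, which does not depend on $b$. There must exist $h$ and $k$ with

$$\Psi\big(\zeta_k(h)/b\big)^{1/2}\{u'w_k(h)\}^2\ge c_1,$$

for otherwise integrating (A4) against $dh/h$ would give $1\le4/5$. So $G_h$ has a unit eigenvector $w$ with eigenvalue in $[c_1^2b,\ b/c_1^2]$ and $|u'w|\ge\sqrt{c_1}$.

We now pass to the grid. Take a dyadic $\bar h\in[h,2h)$ and $x\in\bar h\mathbb Z^d$ with $|x-y|_\infty\le\bar h/2$. Put $S=S(x,\bar h)$ and $C_1=2^{q_2}C_0$. By (A1) and (A2),

$$C_1^{-1}S(y,h)\preceq S\preceq C_1S(y,h).$$

Therefore $w'Sw\le2C_1b/c_1^2$ and $w'S^{-1}w\le C_1/(c_1^2b)$. Let $P$ be the projection onto the span of the vectors selected at $(x,\bar h)$. Since $I-P\preceq B_0S^{-1}+S/B_1$,

$$|w-Pw|^2\le\frac{B_0C_1}{c_1^2\,b}+\frac{2C_1b}{c_1^2B_1}.$$

Choose $b$, and then $B_1$, so that the right side is at most $c_1/4$. These choices do not depend on $y$ or $F$. Then

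$$|Pu|\ge|u'Pw|\ge|u'w|-|w-Pw|\ge\sqrt{c_1}/2 .$$

Hence one of the at most $k_0$ selected vectors $e$ has $|u'e|\ge\frac12\sqrt{c_1/k_0}$. Since $\mu_e(y)=|\phi(y)|\,u'e$, this proves (iii). ∎

Let $\mathcal D$ be the convex set of matrices $D_1+D_2$ with $D_1,D_2\succeq0$, $\|D_1\|_F\le\sqrt\lambda$ and $\operatorname{tr}D_2\le\lambda$. For $Q\succeq0$ we have $\nu(Q)=\max_{D\in\mathcal D}\operatorname{tr}(QD)$.

**Lemma A.2** *In Lemma A.1, suppose also that $(AF)(AF)'\preceq D$ for some $D\in\mathcal D$. Let $\Pi_j$ be the projection onto the observations with design point in $U_j$. Then some finite subfamily with pairwise disjoint cubes satisfies*

$$\sum_j\gamma\big(|\Pi_jAFe_j|^2\big)\le6\lambda,\qquad\sum_j\int_{\frac12U_j}|\mu_{e_j}|^rd\omega\ge c\int|\phi|^rd\omega. \tag{A5}$$

*Consequently $R(\lambda)\ge c\,(\int|\phi|^rd\omega)^{1/r}$.*

**Proof.** By (iii) the second inequality holds for the whole family. It therefore holds, with a smaller $c$, for a finite subfamily. Order the cubes of this subfamily by decreasing size. An earlier cube that meets a given cube contains one of its $2^d$ vertices, so by (i) there are at most $2^dC$ such cubes. Greedy coloring thus splits the subfamily into boundedly many families of disjoint cubes. One of them satisfies the second inequality.

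For that family the $\Pi_j$ are mutually orthogonal, and

$$|\Pi_jAFe_j|^2\le\|\Pi_jD\Pi_j\|_{op}\le\|\Pi_jD_1\Pi_j\|_F+\operatorname{tr}(\Pi_jD_2).$$

So the first sum in (A5) is at most $4\|D_1\|_F^2+2\operatorname{tr}D_2\le6\lambda$.

Each observation involves the curves at a single point, so $|A(\chi_{U_j}Fe_j)|\le|\Pi_jAFe_j|$. By (ii), the pairs $\chi_{U_j}Fe_j/C$ form a packing for large $C$. This gives the last assertion. ∎

**Proof of Theorem 2.3**

The function $\Gamma$ is lower semicontinuous and at least $\nu$, so a finite infimum is attained. Apply Theorems 2.1 and 2.2 with normal errors, for which $K$ is an absolute constant. Since $\alpha^{3/8}<1-\alpha$, we get $R(\lambda)^2\le16K\,\Gamma(Q)$ for every $Q$.

For the reverse inequality let $0<\rho^2<\inf\Gamma$. We show that $R(\lambda)\ge c\rho$.

*Step 1: duality.* Let $\mathcal K$ be the convex set of all pairs

$$\Big(D+\Sigma_0-\Sigma_1,\ \ \sum_ip_i\|\mu_i\|^2-\rho^2\Big).$$

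Here $D\in\mathcal D$, and $\Sigma_1=\sum_ip_i(Av_i)(Av_i)'$ is a finite convex combination with $v_i=(g_i,\mu_i)$ and $[v_i]\le1$. The matrix $\Sigma_0$ is another such combination, formed from elements of $V_0$.

Suppose $\mathcal K$ contains no pair $(X,z)$ with $X$ positive definite and $z>0$. By separation there is a nonzero $(Q,\ell)$ with $Q\succeq0$ and $\ell\ge0$ such that $\operatorname{tr}(QX)+\ell z\le0$ on $\mathcal K$. If $\ell=0$, taking $\Sigma_0=\Sigma_1=0$ gives $\nu(Q)=0$, which is impossible. So we may take $\ell=1$. The supremum over $\mathcal K$ then gives $\Gamma(Q)\le\rho^2$, a contradiction. Hence there are choices with

$$\Lambda=D+\Sigma_0\succ\Sigma_1,\qquad\sum_ip_i\|\mu_i\|^2>\rho^2. \tag{A6}$$

*Step 2: removing what a common curve can imitate.* Put $F_1a=\sum_ia_i\sqrt{p_i}\,v_i$. By the Cauchy–Schwarz inequality $[F_1a]\le|a|$, and $X_1=AF_1$ satisfies $X_1X_1'=\Sigma_1$. Define $F_0$, with values in $V_0$, and $X_0=AF_0$ in the same way from $\Sigma_0$.

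Since $\Sigma_0,\Sigma_1\preceq\Lambda$, the matrix $\Theta=X_0'\Lambda^{-1}X_1$ has $\|\Theta\|_{op}\le1$. Therefore

$$F=\tfrac12(F_1-F_0\Theta)$$

satisfies $[Fa]\le|a|$. Moreover $2AF=X_1-\Sigma_0\Lambda^{-1}X_1=D\Lambda^{-1}X_1$, and so

$$4(AF)(AF)'=D\Lambda^{-1}\Sigma_1\Lambda^{-1}D\preceq D\Lambda^{-1}D\preceq D .$$

*Step 3: localization.* Since $F_0$ has no $\mu$ component, $|\phi|^2=\frac14\sum_ip_i\mu_i^2$. The reverse Minkowski inequality with exponent $r/2\le1$ gives

$$\Big(\int|\phi|^rd\omega\Big)^{2/r}\ge\tfrac14\sum_ip_i\|\mu_i\|^2>\rho^2/4 .$$

Lemma A.2 now gives $R(\lambda)\ge c\rho$, which proves (6). The statement about the test follows from Theorem 2.1. ∎

**Proof of Theorem 2.4**

Let $\mathcal S_1$ be the set of $S\succeq0$ with $\ell_k'S\ell_k\le1$ for all $k$. Let $\mathcal S_0$ consist of those supported on the arrays with zero $\mu$ part. On the relevant space, a small multiple of the identity is strictly feasible for each set. By semidefinite duality, for fixed $Q$ the least values of $\sum u_{1k}$ and $\sum u_{0k}$ in (7) are

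$$\bar b_1(Q)=\sup_{S\in\mathcal S_1}\operatorname{tr}\{(\Omega-A'QA)S\},\qquad\bar b_0(Q)=\sup_{S\in\mathcal S_0}\operatorname{tr}(A'QAS),$$

and they are attained when finite. Thus (7) minimizes $\bar\Gamma=\nu+\bar b_0+\bar b_1$, and a finite infimum is attained as before. Taking $S=\pi\pi'$ shows that $\bar\Gamma\ge\Gamma$.

Let $0<\rho^2<\inf\bar\Gamma$. The separation argument of Step 1 gives $S_i\in\mathcal S_i$ and $D\in\mathcal D$ with

$$D+AS_0A'\succ AS_1A',\qquad\operatorname{tr}(\Omega S_1)>\rho^2 .$$

The arrays $S_i^{1/2}a$ satisfy $|\ell_k'S_i^{1/2}a|\le|a|$.

Whitney's theorem (Stein 1970, chap. VI, thm. 4) provides a linear extension operator from any closed set. It maps an array whose entries and normalized Taylor remainders are bounded by 1 to a function on $\mathbb R^d$ with those derivatives and Hölder norm at most $C$, uniformly in the set. The bound on the entries is no restriction here. Indeed, the dilation $\psi\mapsto w^{-s}\psi(w\,\cdot)$ preserves the seminorm and the normalized remainders, and sends the entries to zero as $w\to\infty$, uniformly over $|a|\le1$.

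Extending $g/M$ and $\mu/L$ separately, we obtain linear maps $F_1$ into $V$ and $F_0$ into $V_0$ with $[F_ia]\le C|a|$ and $AF_i=AS_i^{1/2}$. Step 2 applies with $F=(F_1-F_0\Theta)/(2C)$, and now $\int|\phi|^2d\omega=\operatorname{tr}(\Omega S_1)/(4C^2)$. Lemma A.2 gives $R(\lambda)\ge c\rho$. ∎

**Proof of Theorem 2.5**

The test rejects exactly when one of the $J$ tests (4) of level $\alpha/J$ rejects. These tests have the same null hypothesis. The first two claims therefore follow from the union bound and Theorem 2.3.

For $u\ge1$, multiplying a packing with budget $u\lambda$ by $u^{-1/2}$ gives a packing with budget $\lambda$. Hence $R(u\lambda)\le\sqrt u\,R(\lambda)$. ∎

**Proof of Theorem 3.1**

A family $\psi_j$ admissible for $R_1$ gives the packing $(g_j,\mu_j)=(0,\psi_j)$. One admissible for $R_2$ gives the packing $(\psi_j,-\psi_j)$.

Conversely, given a packing, the functions $(g_j+\mu_j)/2$ are admissible for $R_1$, and the $g_j$ are admissible for $R_2$. The upper bound follows from the triangle inequality. ∎

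**Proof of Theorem 3.2**

By Theorem 3.1 and symmetry it suffices to show that $R_1\asymp\tilde R_1$. If the $P_j$ satisfy (8), then $[\chi_{U_j}P_j]_s\le CL$ by the equivalence of norms on polynomials. Hence $R_1\ge c\tilde R_1$.

Conversely, let $\psi_1,\dots,\psi_p$ be admissible for $R_1$, and put $Fa=(0,\frac12\sum_la_l\psi_l)$. Then $[Fa]\le|a|$ and $|\phi|=\frac12|\sum_l\psi_l|$. The columns of $AF$ are orthogonal. Separating the indices with $\int\psi_l^2dN_1\le1$ from the others shows that $(AF)(AF)'\in\mathcal D$. Thus (A5) holds.

We claim that, if $B_0$ in Lemma A.1 is large enough, then on each selected cube $U$ there are polynomials $P_0,\dots,P_k$ of degree at most $k=\lceil s\rceil-1$ with

$$|P_i|\le|\mu_e|\le3\sum_{l=0}^k|P_l|\quad\text{on }U,\qquad i=0,\dots,k. \tag{A7}$$

Given the claim, keep on each cube the polynomial with the largest $\int_{\frac12U}|P_i|^rd\omega$. By (A3) and (A5), these polynomials satisfy (8) after division by a constant, and $\tilde R_1\ge cR_1$ follows.

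To prove (A7), rescale so that $U=[-1,1]^d$ and $[\mu_e]_s\le1$, and write $\mu=\mu_e$. Since $g_e=0$, the squared derivatives of $\mu$ at 0 of orders at most $k$ sum to at least $B_0-1$. If $s\le1$ and $B_0\ge5$, the constant $P_0=\mu(0)/2$ works.

Now let $d=1$. By Taylor's theorem, $\sup_U|\mu|>(k+3)2^k$ when $B_0$ is large. For $\varepsilon>0$ take weighted Fekete points, that is, points $y_0,\dots,y_k\in U$ maximizing

$$\prod_{i<l}|y_i-y_l|\Big/\prod_i\big(|\mu(y_i)|+\varepsilon\big).$$

Put

$$P_i(y)=\big(|\mu(y_i)|+\varepsilon\big)\prod_{l\ne i}\frac{y-y_l}{y_i-y_l}=a_i\prod_{l\ne i}(y-y_l).$$

Replacing $y_i$ by $y$ cannot increase the maximized expression, so $|P_i|\le|\mu|+\varepsilon$ on $U$.

Any two divided differences of $\mu$ of order $k$ on $U$ differ by at most 2. Lagrange interpolation at the $y_l$ therefore gives, for every $i$,

$$|\mu(y)|\le\sum_l|P_l(y)|+2\prod_{l\ne i}|y-y_l| .$$

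If all $|a_i|\le1$, this would give $|\mu|\le(k+3)2^k$ on $U$, which is false. So some $|a_i|>1$, and using that $i$ we get $|\mu|\le3\sum_l|P_l|$. The polynomials stay bounded as $\varepsilon\to0$, and a subsequential limit satisfies (A7). ∎

## REFERENCES

Abdalla, P., Paouris, G., and Vershynin, R. (2026), "On the Geometry of Gaussian Mean Shift Detection," arXiv:2611.14264.

Armstrong, T.B., and Kolesár, M. (2018), "Optimal Inference in a Class of Regression Models," *Econometrica*, 86, 655-683.

Baraud, Y. (2002), "Non-Asymptotic Minimax Rates of Testing in Signal Detection," *Bernoulli*, 8, 577-606.

Baraud, Y., Huet, S., and Laurent, B. (2003), "Adaptive Tests of Linear Hypotheses by Model Selection," *The Annals of Statistics*, 31, 225-251.

Carruth, J., Frei-Pearson, A., and Israel, A. (2022), "The Norm of Linear Extension Operators for $C^{m-1,1}(\mathbb R^n)$," *Advances in Mathematics*, 410.

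Donoho, D.L. (1994), "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238-270.

Fefferman, C. (2005), "A Sharp Form of Whitney's Extension Theorem," *Annals of Mathematics*, 161, 509-577.

Fefferman, C., and Phong, D.H. (1978), "On Positivity of Pseudo-Differential Operators," *Proceedings of the National Academy of Sciences*, 75, 4673-4674.

Gao, J., and Gijbels, I. (2008), "Bandwidth Selection in Nonparametric Kernel Testing," *Journal of the American Statistical Association*, 103, 1584-1594.

Gao, Z., and Han, Y. (2020), "Minimax Optimal Nonparametric Estimation of Heterogeneous Treatment Effects," *Advances in Neural Information Processing Systems*, 33.

Guerre, E., and Lavergne, P. (2005), "Data-Driven Rate-Optimal Specification Testing in Regression Models," *The Annals of Statistics*, 33, 840-870.

Hall, P., and Hart, J.D. (1990), "Bootstrap Test for Difference Between Means in Nonparametric Regression," *Journal of the American Statistical Association*, 85, 1039-1049.

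Horowitz, J.L., and Spokoiny, V.G. (2001), "An Adaptive, Rate-Optimal Test of a Parametric Mean-Regression Model Against a Nonparametric Alternative," *Econometrica*, 69, 599-631.

Ingster, Yu.I. (1993), "Asymptotically Minimax Hypothesis Testing for Nonparametric Alternatives, I-III," *Mathematical Methods of Statistics*, 2, 85-114, 171-189, 249-268.

Ingster, Yu.I., and Suslina, I.A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

Juditsky, A., and Nemirovski, A. (2018), "Near-Optimality of Linear Recovery in Gaussian Observation Scheme Under $\|\cdot\|_2^2$-Loss," *The Annals of Statistics*, 46, 1603-1629.

King, E.C., Hart, J.D., and Wehrly, T.E. (1991), "Testing the Equality of Two Regression Curves Using Linear Smoothers," *Statistics & Probability Letters*, 12, 239-247.

Kulasekera, K.B. (1995), "Comparison of Regression Curves Using Quasi-Residuals," *Journal of the American Statistical Association*, 90, 1085-1093.

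Kulasekera, K.B., and Wang, J. (1997), "Smoothing Parameter Selection for Power Optimality in Testing of Regression Curves," *Journal of the American Statistical Association*, 92, 500-511.

Li, Y., and Neykov, M. (2026), "Efficient Robust Constrained Signal Detection via Kolmogorov Width Approximations," arXiv:2605.11238.

Nemirovski, A., Roos, C., and Terlaky, T. (1999), "On Maximization of Quadratic Form over Intersection of Ellipsoids with Common Center," *Mathematical Programming*, 86, 463-473.

Neumeyer, N., and Dette, H. (2003), "Nonparametric Comparison of Regression Curves: An Empirical Process Approach," *The Annals of Statistics*, 31, 880-920.

Rudelson, M., and Vershynin, R. (2013), "Hanson-Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18, no. 82.

Spokoiny, V.G. (1996), "Adaptive Hypothesis Testing Using Wavelets," *The Annals of Statistics*, 24, 2477-2498.

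Stein, E.M. (1970), *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton.
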